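# The Exact Stability Threshold of Lookahead via a Chord Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much nonmonotonicity the interpolation step of Lookahead can absorb on its own. With gradient descent ascent (GDA) as the base optimizer, Lookahead can be tuned to be quasi-nonexpansive on all $L$-Lipschitz, $\rho$-comonotone problems if and only if
$$\rho>-\frac{\kappa}{L},\qquad \kappa:=\max_{h>0}\frac{1-\cos h}{h}=0.7246\ldots$$
The previous guarantee required $\rho>-0.192/L$ and two inner steps. Convergence holds throughout the new range, also under the weak Minty condition, and the analysis extends to stochastic feedback. The same constant separates convergence from geometric divergence for Federated Averaging and Reptile on problems with a shared solution. The main tool is a sharp lower bound on the distance between the endpoints of an orbit, which extends Yorke's minimal period theorem to orbits that do not close.

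## 1 Introduction

GDA spirals away from the solution of even a bilinear game. Lookahead (Zhang et al., 2019; Chavdarova et al., 2021) offers a simple remedy: run the optimizer for $\tau$ steps, then move only a fraction $\lambda$ of the way to the resulting point. In the training of generative adversarial networks, $\tau$ can be in the thousands.

Pethick et al. (2023) gave a global explanation of this effect for cohypomonotone problems. They show that Lookahead with GDA (LA-GDA) never increases the distance to a solution when $\tau=2$, $\rho>-1/(3\sqrt3L)$ and the other parameters are tuned. We call this property *stability*. For larger $\tau$ they exhibit a failure, and they replace GDA by extragradient+ (EG+), which already converges without Lookahead when $\rho>-1/(2L)$. Their guarantees for long inner loops are therefore inherited from the base optimizer.

This suggests a question: *how much nonmonotonicity can the interpolation itself absorb, when the base optimizer is unstable and the inner loop may be long?* We answer it exactly.

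**Table 1.** Ranges of $\rho$ with tuned parameters. Our results are in bold, and "tight" refers to stability.

| Method | Inner steps | Requires $\rho L>$ | Reference |
|---|---|---|---|
| LA-GDA | $2$ | $-0.192$ | Pethick et al. (2023, Thm. 7.1) |
| **LA-GDA** | $2$ | $-0.207$ (tight) | **Corollary 5.2, Remark 6.4** |
| **LA-GDA** | large | $-0.7246$ (tight) | **Corollary 5.2, Theorem 6.3** |
| LA-EG+ | any | $-0.5$ | Pethick et al. (2023, Cor. 7.7) |
| **LA-EG+** | large | $-0.862$ | **Corollary 5.4** |
| Multi-step extragradient | large | $-0.632$ | Fan et al. (2024) |
| Inexact proximal point | large | $-1$ | Alacaoglu et al. (2024) |

Our contributions are as follows.

1. We prove a sharp *chord inequality*. The squared displacement of an orbit is at least the Fejér kernel times the sum of its squared steps.
2. We deduce a necessary and sufficient condition, for each admissible $\tau$ and $\lambda$, under which Lookahead stabilizes a class of unstable base optimizers.
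3. For GDA we obtain convergence for all $\rho>-\kappa/L$. Seven inner steps already exceed the range of EG+. Lookahead also enlarges the range of EG+ itself, from $-0.5/L$ to $-0.862/L$.
4. We show that $\kappa$ is optimal. When $\rho\le-\kappa/L$, no parameter choice is stable, and Federated Averaging and Reptile diverge with two clients in $\mathbb R^3$.

## 2 Related work

**Lookahead.** Chavdarova et al. (2021) and Ha and Kim (2022) treat local convergence and bilinear games, and Pushkin and Barba (2021) study a nested variant for minimization. Sanyal et al. (2026) study general $\tau$ for monotone operators through a reduction to bilinear games that assumes normal Jacobians. We do not use that reduction. To our knowledge, the result of Pethick et al. (2023) for $\tau=2$ is the only global guarantee for LA-GDA with $\rho<0$. They also suggest extending the analysis to Federated Averaging (McMahan et al., 2017) and Reptile (Nichol et al., 2018).

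**Weak Minty problems.** Diakonikolas et al. (2021) introduced the condition together with EG+, whose range was extended to $\rho>-1/(2L)$ by Pethick et al. (2022). Fan et al. (2024) reach $-(1-1/e)/L$ by using several GDA steps as the extrapolation of an extragradient method. Theirs is the closest earlier use of a long GDA trajectory. The range $\rho>-1/L$ is attained by approximating the resolvent (Alacaoglu et al., 2024; Pethick et al., 2025), and recently by an optimistic method (arXiv:2612.33860). Proposition 6.5 shows that LA-GDA cannot attain that range.

**Compositions.** Composition rules for conically averaged maps appear in Bartz et al. (2022) and Giselsson and Moursi (2021). GDA on a bilinear game is not conically averaged, so these rules cannot explain why its powers are better behaved.

**Minimal periods.** Yorke (1969) proved that a nonconstant periodic orbit of an $L$-Lipschitz vector field has period at least $2\pi/L$. Busenberg et al. (1986, 1989) gave a proof by Wirtinger's inequality and a discrete analogue. We borrow their use of Wirtinger's inequality for one step of our proof. We are not aware of an earlier sharp bound for orbits that do not close.

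## 3 Setup

We seek a zero of $F:\mathbb R^d\to\mathbb R^d$. For a minimax problem with objective $f$, take $F=(\nabla_xf,-\nabla_yf)$.

**Assumption 3.1.** The operator $F$ is $L$-Lipschitz with $L>0$, the set $\operatorname{zer}F$ is nonempty, and the weak Minty condition holds:
$$\langle Fz,z-z^\star\rangle\ge\rho\|Fz\|^2\qquad\forall z\in\mathbb R^d,\ z^\star\in\operatorname{zer}F.$$

The last condition follows from *$\rho$-comonotonicity*, which requires $\langle Fz-Fz',z-z'\rangle\ge\rho\|Fz-Fz'\|^2$ for all $z,z'$. Our positive results need only Assumption 3.1, while our counterexamples are comonotone.

Given a base optimizer $B:\mathbb R^d\to\mathbb R^d$, an integer $\tau\ge1$ and $\lambda\in(0,1)$, Lookahead iterates
$$w_k^0=z^k,\qquad w_k^{t+1}=Bw_k^t\quad(0\le t<\tau),\qquad z^{k+1}=(1-\lambda)z^k+\lambda w_k^\tau. \tag{LA}$$
Write $T=(1-\lambda)\operatorname{id}+\lambda B^\tau$. We call (LA) *stable* if $\|Tz-z^\star\|\le\|z-z^\star\|$ for all $z$ and all $z^\star\in\operatorname{fix}B$. LA-GDA is the case $B=\operatorname{id}-\gamma F$ with $\gamma>0$, and we then write $T_F$ for $T$.

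Two numbers describe the base optimizer. One measures how fast it drifts outward and the other how fast it turns.

**Definition 3.2.** Let $\beta\in\mathbb R$ and $\varphi\in(0,\pi/2)$. The map $B$ is

1. *$\beta$-demicontractive* if $\operatorname{fix}B\neq\emptyset$ and, for all $z$ and all $z^\star\in\operatorname{fix}B$,
$$\|Bz-z^\star\|^2\le\|z-z^\star\|^2+\beta\|Bz-z\|^2;$$
2. *$\varphi$-slow* if, for all $z,z'$,
$$\|(z-z')-(Bz-Bz')\|\le\tan\varphi\,\|(z-z')+(Bz-Bz')\|.$$

The first notion is classical for $\beta<1$ (Hicks and Kubicek, 1977), where interpolating after every step gives convergence. Our interest is in $\beta\ge1$. The second holds with equality for a planar rotation by $2\varphi$.

**Lemma 3.3.** *Suppose Assumption 3.1 holds and $0<\gamma<2/L$. Then $\operatorname{id}-\gamma F$ is $\beta$-demicontractive and $\varphi$-slow with*
$$\beta=1-\frac{2\rho}{\gamma},\qquad \tan\varphi=\frac{\gamma L}{2-\gamma L}. \tag{1}$$

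All proofs are in the appendix.

## 4 A chord inequality

Let $w^t=B^tz$. The effect of interpolation is given by the identity
$$\|Tz-z^\star\|^2=(1-\lambda)\|z-z^\star\|^2+\lambda\|w^\tau-z^\star\|^2-\lambda(1-\lambda)\|w^\tau-w^0\|^2. \tag{2}$$
The gain is proportional to the squared chord $\|w^\tau-w^0\|^2$. The loss from outward drift is at most proportional to the sum of the squared steps. We compare the two using the Fejér kernel
$$\Phi_\tau(\varphi):=\frac{\sin^2(\tau\varphi)}{\tau\sin^2\varphi}.$$

**Theorem 4.1 (Chord inequality).** *Suppose $B$ is $\varphi$-slow and $\tau\varphi<\pi$. Then every orbit $w^{t+1}=Bw^t$ satisfies*
$$\|w^\tau-w^0\|^2\ \ge\ \Phi_\tau(\varphi)\sum_{t=0}^{\tau-1}\|w^{t+1}-w^t\|^2.$$
*Equality holds for the planar rotation by $2\varphi$.*

Thus no nonlinear map, in any dimension, does worse than a rotation. No monotonicity is assumed. Letting the stepsize vanish gives a statement about differential equations.

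**Corollary 4.2.** *Suppose $F$ is $L$-Lipschitz, $\dot w=-Fw$ and $0<t<2\pi/L$. Then*
$$\|w(t)-w(0)\|^2\ \ge\ \frac{4\sin^2(Lt/2)}{L^2t}\int_0^t\|\dot w(s)\|^2\,ds,$$
*with equality for circular motion of angular velocity $L$.*

**Remark 4.3.** Taking $w(t)=w(0)$ recovers Yorke's theorem. Likewise, Theorem 4.1 implies $\operatorname{fix}B^\tau=\operatorname{fix}B$, so Lookahead has no spurious fixed points. Some hypothesis of this kind is needed even for nonexpansive $B$, as the rotation by $2\pi/\tau$ shows.

## 5 Convergence of Lookahead

For $\beta\ge0$, the chord inequality shows that $B^\tau$ is $\beta/\Phi_\tau(\varphi)$-demicontractive. The inner loop can therefore bring a large $\beta$ below one, after which interpolation applies.

**Theorem 5.1.** *Suppose $B$ is continuous, $\beta$-demicontractive and $\varphi$-slow, with $\tau\varphi<\pi$. Put $\delta=(1-\lambda)\Phi_\tau(\varphi)-\beta$. Then, for all $z$ and all $z^\star\in\operatorname{fix}B$,*
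$$\|Tz-z^\star\|^2\le\|z-z^\star\|^2-\lambda\delta\sum_{t=0}^{\tau-1}\|B^{t+1}z-B^tz\|^2. \tag{3}$$
*If $\delta>0$, the iterates of (LA) converge to a point of $\operatorname{fix}B$.*

**Gradient descent ascent.** With $\varphi$ as in (1), define
$$r_\tau(\gamma,\lambda):=\frac\gamma2\Big((1-\lambda)\Phi_\tau(\varphi)-1\Big). \tag{4}$$

**Corollary 5.2.** *Suppose Assumption 3.1 holds, $\gamma<2/L$, $\tau\varphi<\pi$ and $\rho>-r_\tau(\gamma,\lambda)$. Then LA-GDA is stable and converges to a zero of $F$. For all $z^\star\in\operatorname{zer}F$,*
$$\frac1{K\tau}\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}\|Fw_k^t\|^2\le\frac{\|z^0-z^\star\|^2}{2\lambda\gamma\tau\,\big(r_\tau(\gamma,\lambda)+\rho\big)K}.$$
*For each fixed horizon $h\in(0,2\pi)$,*
$$\lim_{\tau\to\infty}r_\tau\Big(\frac{h}{L\tau},\lambda\Big)=(1-\lambda)\frac{1-\cos h}{hL}. \tag{5}$$
*In particular, admissible parameters depending only on $L$ and $\rho$ exist whenever $\rho>-\kappa/L$.*

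**Remark 5.3.** Evaluating (4) as $\lambda\to0$ gives the following values, rounded down.

| $\tau$ | 2 | 5 | 7 | 20 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\gamma L$ | 0.586 | 0.32 | 0.25 | 0.105 | 0.023 | $2.331/\tau$ |
| $Lr_\tau$ | 0.207 | 0.437 | 0.501 | 0.633 | 0.704 | 0.7246 |

Long inner loops help as long as the horizon $\gamma\tau L$ is controlled. The failure reported by Pethick et al. (2023) keeps $\gamma=1/L$, for which $\tau\varphi\ge\pi$ as soon as $\tau\ge4$. At the best horizon $h\approx2.331$, the last inner step can make an obtuse angle with the first, so one cannot treat the inner loop as a small perturbation of a single step. The common choice $\lambda=1/2$ covers $\rho>-\kappa/(2L)$.

**Extragradient+.** EG+ is the map $Bz=z-\gamma F(z-\eta Fz)$ with $0<\gamma<\eta$. It is GDA applied to another operator, and the two sources of stability add up.

**Corollary 5.4.** *Suppose Assumption 3.1 holds, $\eta\in(0,1/L)$ and*
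$$\rho>-\frac\eta2-\frac{\kappa}{L(1+\eta L)}.$$
*Then Lookahead with EG+ is stable and converges to a zero of $F$ for suitable $\tau,\gamma,\lambda$ depending only on $L,\rho,\eta$. This covers every $\rho>-\frac{1+\kappa}{2L}\approx-\frac{0.862}{L}$.*

**Stochastic feedback.** Suppose each inner step uses one fresh sample $\hat F(w,\xi)$, with $\mathbb E\hat F(w,\xi)=Fw$ and $\mathbb E\|\hat F(w,\xi)-Fw\|^2\le\sigma^2$. A long inner loop then also averages out the noise.

**Theorem 5.5.** *Suppose Assumption 3.1 holds with $\rho>-\kappa/L$. There are $h,\lambda,\tau_0,C$, depending only on $\rho L$, such that stochastic LA-GDA with $\tau\ge\tau_0$ and $\gamma=h/(L\tau)$ satisfies, for all $z^\star\in\operatorname{zer}F$,*
$$\frac1{K\tau}\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|Fw_k^t\|^2\le C\Big(\frac{L^2\|z^0-z^\star\|^2}{K}+\frac{\sigma^2}{\tau}\Big).$$

Hence $\mathcal O(\varepsilon^{-4})$ samples give $\mathbb E\|Fw\|^2\le\varepsilon^2$ at a uniformly chosen inner iterate $w$. Alacaoglu et al. (2024) obtain this order, up to logarithms and on a wider range, with a multilevel Monte Carlo estimator. Here it is attained by unmodified Lookahead with batch size one.

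## 6 Tightness

A matching example must turn as fast as possible while drifting outward as fast as possible. A rotation does not drift, and an outward planar spiral is not extremal for Theorem 4.1. We resolve this with a third coordinate. Far from the solution, a tiny velocity along that coordinate produces the required drift at almost no cost in the Lipschitz constant.

For $\zeta\in\mathbb C$, let
$$\Psi_\tau(\zeta):=\Big|\sum_{t=0}^{\tau-1}\zeta^t\Big|^2\Big/\sum_{t=0}^{\tau-1}|\zeta|^{2t},$$
so that $\Psi_\tau(e^{2i\psi})=\Phi_\tau(\psi)$.

**Lemma 6.1.** *Let $|\zeta|\le1$, $\zeta\ne1$, $\lambda\in[0,1)$ and $\beta\ge1$, with $\beta>(1-\lambda)\Psi_\tau(\zeta)$. On $\mathbb C\times\mathbb R=\mathbb R^3$, let $B_0(x,y)=(\zeta x,y)$. For every $\varepsilon>0$ there is a positively homogeneous map $B$ with the following properties.*

1. *The difference $B-B_0$ is $\varepsilon$-Lipschitz, and $\operatorname{fix}B=\{0\}$.*
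2. *For all $z,z'$, we have $\|Bz-Bz'\|^2\le\|z-z'\|^2+\beta\|(z-z')-(Bz-Bz')\|^2$.*
3. *Some $z$ satisfies $\|B^\tau z\|^2-\|z\|^2>(1-\lambda)\|B^\tau z-z\|^2$.*

If $\beta=1-2\rho/\gamma$, property 2 says exactly that $F=(\operatorname{id}-B)/\gamma$ is $\rho$-comonotone. If $\lambda>0$, property 3 and (2) give $\|Tz\|>\|z\|$.

**Theorem 6.2.** *Let $\beta\ge1$, $\tau\varphi<\pi$ and $\lambda\in(0,1)$. Then (LA) is stable for every continuous, $\beta$-demicontractive, $\varphi$-slow map, in every dimension, if and only if*
$$\beta\le(1-\lambda)\Phi_\tau(\varphi).$$

For GDA we can optimize over all parameters. We also consider two methods that apply Lookahead to several operators $F_1,\dots,F_n$:
$$z^{k+1}=\frac1n\sum_{i=1}^nT_{F_i}z^k, \tag{FedAvg}$$
$$z^{k+1}=T_{F_{1+(k\bmod n)}}z^k. \tag{Reptile}$$
Here $\lambda$ is the server or outer stepsize. Let $\mathcal F(L,\rho)$ be the class of $L$-Lipschitz, $\rho$-comonotone operators that have a zero, in any dimension.

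**Theorem 6.3 (Exact threshold).** *The following are equivalent.*

1. *$\rho>-\kappa/L$.*
2. *For some $(\tau,\gamma,\lambda)$, LA-GDA is stable for all $F\in\mathcal F(L,\rho)$.*
3. *For some $(\tau,\gamma,\lambda)$, (FedAvg) converges from every starting point to a common zero, for all $F_1,\dots,F_n\in\mathcal F(L,\rho)$ that have one.*
4. *The same holds for (Reptile).*

*If $\rho\le-\kappa/L$, then for every parameter choice each of (FedAvg) and (Reptile) diverges geometrically on some instance with $n=2$ and $d=3$, in which both operators have the origin as their only zero.*

**Remark 6.4.** The dependence on the parameters is also sharp. Let $\rho\le0$ and $\gamma L<2$. Apply Lemma 6.1 with $\zeta=e^{2i\psi}$ and $\psi$ slightly below $\arcsin(\gamma L/2)$. It shows that stability fails on $\mathcal F(L,\rho)$ once $-\rho$ exceeds (4) with $\varphi$ replaced by $\arcsin(\gamma L/2)$. That expression has the same limit (5), for every $h$ and $\lambda$.

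For $\tau=2$, take $\zeta$ slightly above $1-\gamma L$. Since $\Psi_2(1-\gamma L)=\Phi_2(\varphi)$, the threshold is exactly $r_2(\gamma,\lambda)$. Its supremum is $(\sqrt2-1)/(2L)$.

For a single fixed operator, a step away from the solution need not prevent eventual convergence. Even so, LA-GDA cannot reach the range of proximal methods.

**Proposition 6.5.** *For every $(\tau,\gamma,\lambda)$ there is a quadratic minimax problem on $\mathbb R^2$, with operator in $\mathcal F(L,-0.97/L)$ and unique zero $0$, on which LA-GDA satisfies $\|z^k\|\ge\|z^0\|$ for all $k$.*

## 7 Conclusion & limitations

The inner loop of Lookahead divides the drift constant of its base optimizer by the Fejér kernel, and no better factor is possible. For GDA this gives the threshold $\kappa/L$, which is exact for stability and for the convergence of Federated Averaging and Reptile.

We have not determined the threshold for possibly non-monotonic convergence on a single operator. Our results place it between $\kappa/L$ and $0.97/L$. The operators in Lemma 6.1 are not minimax gradients, so the stability threshold for that subclass may be larger. Finally, the analysis is unconstrained, the rates concern averages of residuals, and the federated results assume a shared solution.

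# Appendix

## A Proofs for Section 3 (Setup)

**Proof of Lemma 3.3.** Expanding the square and using the weak Minty condition,
$$\|z-\gamma Fz-z^\star\|^2\le\|z-z^\star\|^2+(1-2\rho/\gamma)\|\gamma Fz\|^2.$$
For slowness, put $u=z-z'$ and $v=\gamma(Fz-Fz')$. Then
$$\|v\|\le\gamma L\|u\|\le\tfrac{\gamma L}{2}\big(\|2u-v\|+\|v\|\big),$$
which rearranges to $\|v\|\le\tan\varphi\,\|2u-v\|$. ∎

## B Proofs for Section 4 (A chord inequality)

**Proof of Theorem 4.1.** Put $q=\tan\varphi$, $g_t=w^{t+1}-w^t$ and $\Phi_n=\Phi_n(\varphi)$. Slowness at the pair $(w^t,w^{t'})$, for $t'<t$, reads
$$\|g_t-g_{t'}\|\le q\,\Big\|\sum_{j=t'}^{t-1}(g_j+g_{j+1})\Big\|. \tag{6}$$

The case $\tau=1$ is trivial. For $\tau=2$, (6) gives $2\|g_0\|^2+2\|g_1\|^2\le(1+q^2)\|g_0+g_1\|^2$, and $\Phi_2=2/(1+q^2)$. We proceed by induction, adding one step at each end of the orbit.

Let $\tau=N+1$ with $N\ge2$. Relabel the steps as $g_{-J},g_{-J+1},\dots,g_J$, where $J=N/2$ may be a half-integer. Set
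$$G_+=\sum_{|j|\le J}g_j,\qquad G_-=\sum_{|j|<J}g_j.$$
By the induction hypothesis for the middle $N-1$ steps, it suffices to prove
$$\frac{\|G_+\|^2}{\Phi_{N+1}}-\frac{\|G_-\|^2}{\Phi_{N-1}}\ \ge\ \|g_J\|^2+\|g_{-J}\|^2. \tag{7}$$

Write
$$s=\sin N\varphi>0,\qquad c=\cos N\varphi,\qquad y=Nq/s,\qquad u=cy.$$
We have $u<1$. This is clear if $c\le0$, and otherwise it follows from $\tan N\varphi>N\tan\varphi$.

*Step 1: a quadratic form.* For scalar or vector sequences indexed by $-J,\dots,J$, define
$$M(v)=\frac12\sum_{j=-J}^{J-1}(v_j+v_{j+1}),$$
$$Q(v,v')=\sum_{j=-J}^{J-1}\Big(q^2\langle v_j+v_{j+1},v'_j+v'_{j+1}\rangle-\langle v_{j+1}-v_j,v'_{j+1}-v'_j\rangle\Big).$$
Applying (6) to consecutive indices, and then to the two extreme indices, gives
$$Q(g,g)\ge0,\qquad \|g_J-g_{-J}\|\le2q\|M(g)\|. \tag{8}$$

Let $E_j=e^{2ij\varphi}=C_j+iS_j$. Since $E_{j+1}-E_j=iq(E_j+E_{j+1})$, every real sequence $v$ satisfies
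$$q^2(E_j+E_{j+1})(v_j+v_{j+1})-(E_{j+1}-E_j)(v_{j+1}-v_j)=-2iq(E_{j+1}v_{j+1}-E_jv_j).$$
Summing and separating real and imaginary parts gives the first two identities below. The third is immediate from the definitions.
$$Q(C,v)=2qs(v_J+v_{-J}),\qquad Q(S,v)=-2qc(v_J-v_{-J}),\qquad Q(\mathbf 1,v)=4q^2M(v). \tag{9}$$
Comparing the two expressions for $Q(C,\mathbf 1)$ yields $M(C)=s/q$. Also $M(S)=0$ and $M(\mathbf 1)=N$.

*Step 2: reduction to three vectors.* Choose $a,b,e\in\mathbb R^d$ such that
$$ca+e=\tfrac12(g_J+g_{-J}),\qquad sb=\tfrac12(g_J-g_{-J}),\qquad \tfrac sq\,a+Ne=M(g).$$
This is possible because $s>0$ and $cN-s/q=(s/q)(u-1)\neq0$. The remainder $f_j=g_j-C_ja-S_jb-e$ satisfies $f_{\pm J}=0$ and $M(f)=0$. By (9), applied coordinatewise, all cross terms involving $f$ vanish in $Q(g,g)$.

Extend $f$ to an $N$-periodic sequence, which has mean zero. The discrete Fourier transform diagonalizes $Q(f,f)$, and mode $k\in\{1,\dots,N-1\}$ has weight
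$$4\big(q^2\cos^2(\pi k/N)-\sin^2(\pi k/N)\big).$$
These weights are negative because $\varphi<\pi/N$. Hence $Q(f,f)\le0$, which is the discrete Wirtinger inequality.

Put
$$X=\|b\|^2-\|a\|^2,\qquad R=2\langle a,e\rangle+y\|e\|^2.$$
By (9), $Q(g,g)=4qs(R-cX)+Q(f,f)$. The second inequality in (8) says $\|b\|\le\|a+ye\|$. So (8) implies
$$R-cX\ge0,\qquad yR-X\ge0. \tag{10}$$

*Step 3: the two sides of (7).* Define
$$x_\pm=\frac{(N\pm1)\sin\varphi}{\sin((N\pm1)\varphi)},\qquad \bar x=\frac{x_++x_-}2.$$
Since $0<(N\pm1)\varphi<\pi$ and $\sin n\varphi\le n\sin\varphi$, we have $x_\pm\ge1$. The addition formula gives $s/q\pm c=(N\pm1)/x_\pm$. As $s/q=N/y$, this means $x_\pm(N\pm u)=y(N\pm1)$. It follows that $N\pm u>0$ and
$$1-cx_\pm=\frac{N(1-u)}{N\pm u}>0,\qquad (N\pm1)(x_\pm-y)=\pm(1-u)x_\pm. \tag{11}$$

We have
$$G_\pm=M(g)\pm(ca+e)=\frac{N\pm1}{x_\pm}(a+x_\pm e),\qquad \Phi_{N\pm1}=\frac{N\pm1}{x_\pm^2}.$$
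Using the second identity in (11),
$$\begin{aligned}
\frac{\|G_\pm\|^2}{\Phi_{N\pm1}}&=(N\pm1)\big(\|a\|^2+x_\pm R+x_\pm(x_\pm-y)\|e\|^2\big)\\
&=(N\pm1)\big(\|a\|^2+yR\big)\pm(1-u)\big(x_\pm R+x_\pm^2\|e\|^2\big).
\end{aligned}$$
Because $x_\pm\ge1$, half of the left side of (7) is at least
$$\|a\|^2+\big(y+(1-u)\bar x\big)R+(1-u)\|e\|^2.$$
Half of the right side of (7) equals
$$\|ca+e\|^2+s^2\|b\|^2=\|a\|^2+s^2X+cR+(1-u)\|e\|^2.$$
The difference of these two expressions is
$$\big(y-c+(1-u)\bar x\big)R-s^2X=(\bar x-c)(R-cX)+(1-c\bar x)(yR-X).$$
All four factors on the right are nonnegative, by $\bar x\ge1$, (10) and (11). This proves (7).

For the rotation by $2\varphi$, the steps are $g_t=e^{2it\varphi}g_0$ in the original indexing. Summing the geometric series gives equality. ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 to $B=\operatorname{id}-\gamma F$ with $\gamma=t/\tau$. The slowness part of Lemma 3.3 uses only Lipschitz continuity. As $\tau\to\infty$,
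$$\tau\varphi\to\frac{Lt}2<\pi,\qquad \gamma\,\Phi_\tau(\varphi)\to\frac{4\sin^2(Lt/2)}{L^2t}. \tag{12}$$
The Euler polygons converge uniformly to $w$, so $\gamma\sum_{j<\tau}\|Fw^j\|^2\to\int_0^t\|\dot w\|^2$. The inequality follows, and the equality case is a direct computation. ∎

## C Proofs for Section 5 (Convergence of Lookahead)

**Proof of Theorem 5.1.** Summing demicontractivity along the orbit $w^t=B^tz$ gives
$$\|w^\tau-z^\star\|^2\le\|z-z^\star\|^2+\beta\sum_{t<\tau}\|w^{t+1}-w^t\|^2.$$
Substituting this and Theorem 4.1 into (2) gives (3).

If $\delta>0$, then $(z^k)$ is bounded and $\|Bz^k-z^k\|\to0$. By continuity, any cluster point $\bar z$ lies in $\operatorname{fix}B$. By (3), $\|z^k-\bar z\|$ is nonincreasing, so $z^k\to\bar z$. ∎

**Proof of Corollary 5.2.** By Lemma 3.3, Theorem 5.1 applies with $\delta=2(r_\tau(\gamma,\lambda)+\rho)/\gamma$. The steps have length $\gamma\|Fw_k^t\|$, so telescoping (3) gives the rate. The limit (5) is (12) with $t=h/L$.

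For the last claim, choose the maximizer $h\approx2.331$ in the definition of $\kappa$. Then choose $\lambda$ with $(1-\lambda)\kappa>-\rho L$, and take $\tau$ large. ∎

**Proof of Corollary 5.4.** Let $\bar z=z-\eta Fz$ and $Gz=F\bar z$. The operator $G$ is $L(1+\eta L)$-Lipschitz, and $\|Gz-Fz\|\le\eta L\|Fz\|$. Since $\eta L<1$, this gives $\operatorname{zer}G=\operatorname{zer}F$ and $2\langle Gz,Fz\rangle\ge\|Gz\|^2$. Hence
$$\langle Gz,z-z^\star\rangle=\langle F\bar z,\bar z-z^\star\rangle+\eta\langle Gz,Fz\rangle\ge\big(\rho+\tfrac\eta2\big)\|Gz\|^2.$$
Apply Corollary 5.2 to $G$, with $\tau$ large enough that $\gamma<\eta$. The final claim follows by letting $\eta\to1/L$. ∎

**Proof of Theorem 5.5.** Rescale so that $L=1$. Let $h$ be the maximizer defining $\kappa$, and fix $\lambda,\varepsilon\in(0,1)$ with $(1-\lambda)(1+\varepsilon)^{-2}\kappa+\rho>0$. The implied constants below depend only on these choices.

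Condition on the past up to $z=z^k$. Let $w^t$ be the stochastic inner orbit and $v^t$ the exact GDA orbit, both started at $z$. By unbiasedness,
$$\mathbb E\|w^{t+1}-v^{t+1}\|^2\le(1+\gamma)^2\,\mathbb E\|w^t-v^t\|^2+\gamma^2\sigma^2.$$
Since $\gamma\tau=h$, we get $\mathbb E\|w^t-v^t\|^2\le he^{2h}\gamma\sigma^2$ for all $t\le\tau$.

Put $W=\gamma\sum_{t<\tau}\mathbb E\|Fw^t\|^2$. Young's inequality and Lipschitz continuity give
$$W\le(1+\varepsilon)\gamma\sum_{t<\tau}\|Fv^t\|^2+\mathcal O(\gamma\sigma^2),$$
$$\|v^\tau-z\|^2\le(1+\varepsilon)\,\mathbb E\|w^\tau-z\|^2+\mathcal O(\gamma\sigma^2).$$
For large $\tau$, Theorem 4.1 applies to $(v^t)$. Since $\gamma\Phi_\tau(\varphi)\le h$, we obtain
$$\mathbb E\|w^\tau-z\|^2\ge(1+\varepsilon)^{-2}\gamma\Phi_\tau(\varphi)\,W-\mathcal O(\gamma\sigma^2).$$

We apply the weak Minty condition along the stochastic orbit. Together with unbiasedness it gives
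$$\mathbb E\|w^\tau-z^\star\|^2\le\|z-z^\star\|^2+(\gamma-2\rho)W+h\gamma\sigma^2.$$
Inserting both bounds into (2),
$$\mathbb E\|z^{k+1}-z^\star\|^2\le\|z-z^\star\|^2-\lambda\Big[\frac{(1-\lambda)\gamma\Phi_\tau(\varphi)}{(1+\varepsilon)^2}+2\rho-\gamma\Big]W+\mathcal O(\gamma\sigma^2).$$
By (12), $\gamma\Phi_\tau(\varphi)\to2\kappa$. The bracket is therefore bounded below by a positive constant for all $\tau\ge\tau_0$, with $\tau_0$ large enough. Take total expectations, telescope, and substitute $\gamma=h/\tau$. ∎

## D Proofs for Section 6 (Tightness)

**Proof of Lemma 6.1.** For $\eta\in(0,1]$, define on $\mathbb R^2\times\mathbb R$
$$H(x,y)=\max_{|v|\le\eta}\big(2\langle v,x\rangle-y|v|^2\big).$$
This function is nonnegative, positively homogeneous and $3\eta$-Lipschitz. It equals $|x|^2/y$ when $y>0$ and $|x|\le\eta y$. Moreover, $H(0,y)=\eta^2\max\{-y,0\}$.

Write $\Delta$ for the difference of a quantity between two points. Order the points so that $\Delta y\ge0$, and let $v$ be a maximizer at the first one. Then $\Delta H\le2\langle v,\Delta x\rangle-|v|^2\Delta y$, and therefore
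$$\Delta H\,\Delta y\le2\langle v\Delta y,\Delta x\rangle-|v\Delta y|^2\le|\Delta x|^2. \tag{13}$$

Let $2m=\beta|1-\zeta|^2+1-|\zeta|^2>0$. For $\mu\ge0$, set
$$p(x,y)=mH(x,y)-\mu y,\qquad B(x,y)=\big(\zeta x,\ y+p(x,y)\big).$$
Fix $\eta$ with $3m\eta\le\varepsilon/2$.

*Property 1.* For $0<\mu\le\varepsilon/2$, the function $p$ is $\varepsilon$-Lipschitz. A fixed point has $x=0$ and $p(0,y)=0$, which forces $y=0$.

*Property 2.* By (13) and $\beta\ge1$,
$$\begin{aligned}
\|\Delta B\|^2-\|\Delta z\|^2&=(|\zeta|^2-1)|\Delta x|^2+2\Delta p\,\Delta y+(\Delta p)^2\\
&\le\beta|1-\zeta|^2|\Delta x|^2+(\Delta p)^2\\
&\le\beta\|\Delta z-\Delta B\|^2.
\end{aligned}$$

*Property 3.* First take $\mu=0$ and $z=(1,Y)$ with $Y\ge1/\eta$. The orbit has $x_t=\zeta^t$ and $y_t\ge Y$, so $y_{t+1}=y_t+m|\zeta|^{2t}/y_t$. As $Y\to\infty$, we get $y_\tau-Y\to0$ and $y_{t+1}^2-y_t^2\to2m|\zeta|^{2t}$. Hence
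$$\|B^\tau z\|^2-\|z\|^2-(1-\lambda)\|B^\tau z-z\|^2\ \longrightarrow\ |1-\zeta|^2\Big(\beta\sum_{t<\tau}|\zeta|^{2t}-(1-\lambda)\Big|\sum_{t<\tau}\zeta^t\Big|^2\Big).$$
The limit is positive by assumption. Fix $Y$ for which the left side is positive. By continuity it remains positive for all small $\mu>0$. ∎

**Proof of Theorem 6.2.** Sufficiency follows from (3). Suppose instead that $\beta>(1-\lambda)\Phi_\tau(\varphi)$. Choose $\psi\in(0,\varphi)$ with $\beta>(1-\lambda)\Phi_\tau(\psi)$, and apply Lemma 6.1 with $\zeta=e^{2i\psi}$.

For every $v\in\mathbb R^3$,
$$\|v-B_0v\|\le\tan\psi\,\|v+B_0v\|,\qquad \|v+B_0v\|\ge2\cos\psi\,\|v\|.$$
Property 1 therefore makes $B$ $\varphi$-slow when $\varepsilon$ is small. It is $\beta$-demicontractive by property 2, and (LA) is not stable by property 3. ∎

**Proof of Theorem 6.3.** *Suppose $\rho>-\kappa/L$.* Take the parameters of Corollary 5.2, which give statement 2. Inequality (3) holds for every $T_{F_i}$ with the same $\delta>0$. For (FedAvg) and any common zero $z^\star$, convexity gives
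$$\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-\frac{\lambda\delta\gamma^2}{n}\sum_{i=1}^n\|F_iz^k\|^2.$$
So $F_iz^k\to0$ for every $i$.

For (Reptile), (3) shows that all inner steps tend to zero. Thus $z^{k+1}-z^k\to0$, and the operator used in round $k$ tends to zero at $z^k$. Each operator is used once in every $n$ rounds, so Lipschitz continuity again gives $F_iz^k\to0$ for every $i$. In both cases the distance to every common zero is nonincreasing, and we conclude as in Theorem 5.1.

*Suppose $\rho\le-\kappa/L$.* Fix any $(\tau,\gamma,\lambda)$ and put $\beta=1-2\rho/\gamma\ge1+2\kappa/(\gamma L)$. We claim that some $\psi\in(0,\pi/2)$ satisfies
$$2\sin\psi<\gamma L,\qquad \Phi_\tau(\psi)<\beta. \tag{14}$$

If $\gamma L\ge2$, take $\psi$ slightly below $\pi/2$, using $\Phi_\tau(\pi/2)\le1<\beta$. Otherwise let $\psi_0=\arcsin(\gamma L/2)$. The definition of $\kappa$ gives $\sin^2a\le\kappa a$ for all $a>0$. Also $\psi_0-\sin\psi_0\le\psi_0^3/6<4\psi_0^2/\pi^2\le\sin^2\psi_0$. Therefore
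$$\Phi_\tau(\psi_0)\le\frac{\kappa\psi_0}{\sin^2\psi_0}<\frac{\kappa}{\sin\psi_0}+1\le\beta,$$
and any $\psi$ slightly below $\psi_0$ satisfies (14).

Apply Lemma 6.1 with $\zeta=e^{2i\psi}$, with $\varepsilon=\gamma L-2\sin\psi$, and with $0$ in place of $\lambda$. Then $F_1=(\operatorname{id}-B)/\gamma$ belongs to $\mathcal F(L,\rho)$ and vanishes only at the origin. Property 3 gives a point $z$ with $\langle B^\tau z-z,z\rangle>0$. Hence
$$\langle T_{F_1}z,z\rangle>\|z\|^2,\qquad \nu:=\|T_{F_1}z\|/\|z\|>1,$$
so statement 2 fails.

For any orthogonal involution $U$, the operator $F_2=UF_1U$ also belongs to $\mathcal F(L,\rho)$ and vanishes only at the origin. Moreover, $T_{F_2}=UT_{F_1}U$. We choose $U$ separately for the two methods.

- For (FedAvg), take $U=2zz^\top/\|z\|^2-I$. Then
$$\tfrac12(T_{F_1}z+T_{F_2}z)=\frac{\langle T_{F_1}z,z\rangle}{\|z\|^2}\,z.$$
- For (Reptile), take $U$ exchanging the directions of $z$ and $T_{F_1}z$. Then $T_{F_1}z=\nu Uz$, and so $T_{F_2}T_{F_1}z=\nu^2z$.

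All these maps are positively homogeneous. Both methods therefore diverge geometrically from $z^0=z$. ∎

**Proof of Proposition 6.5.** Rescale so that $L=1$, and identify $\mathbb R^2$ with $\mathbb C$. For $\omega=b+ia\ne0$, the map $Fz=\omega z$ is the operator of the minimax problem with objective $\frac b2(x^2-y^2)-axy$. It is $|\omega|$-Lipschitz and $(b/|\omega|^2)$-comonotone. LA-GDA multiplies $z$ by $1-\lambda+\lambda(1-\gamma\omega)^\tau$. It thus suffices to find an admissible $\omega$ with $\operatorname{Re}(1-\gamma\omega)^\tau\ge1$.

If $\tau\ge2$ and $\gamma\tau\ge2\pi$, take $\omega=(1-e^{2\pi i/\tau})/\gamma$. Then $|\omega|\le1$, $b>0$ and $(1-\gamma\omega)^\tau=1$.

Otherwise take $\omega=-e^{i\psi}$, where $\psi\in(0,\pi/2)$ and $\cos\psi=0.97$. The case $\tau=1$ is immediate, so assume $\gamma\tau<2\pi$. Then $(1-\gamma\omega)^\tau=e^{P+i\Theta}$, where
$$P+i\Theta=\tau\int_0^\gamma\frac{t+e^{i\psi}}{|1+te^{i\psi}|^2}\,dt.$$
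This gives $0\le\Theta\le2\pi\sin\psi<1.53$ and $P\ge\Theta\cot\psi\ge3\Theta$. The function $3\Theta+\log\cos\Theta$ is concave on $[0,1.53]$ and vanishes at $0$. It is positive at $1.53$, because $\cos1.53>0.04>e^{-4}$. Hence $e^P\cos\Theta\ge1$. ∎
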